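# The approximability of multi-level bottleneck assignment for every pattern of complete edge sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-level bottleneck assignment problem (MBA) asks for a partition of an $m$-level graph into paths such that the heaviest path is as light as possible. Dokka, Kouvela and Spieksma began to study how its approximability depends on which edge sets are complete. We determine the approximation threshold for every fixed pattern of complete edge sets. These sets cut the levels into blocks. If no block has more than two levels, there is a randomized polynomial time approximation scheme, even when $m$ is part of the input. A deterministic one exists if and only if bipartite Exact Matching is in P. Otherwise the threshold is $k$, $k+\frac12$ or $k+1$, where $k$ is half the length of a longest block, rounded up. Every smaller ratio is NP-hard to achieve. Every larger ratio is achieved by a randomized algorithm, in polynomial time in the integer cases and in quasi-polynomial time in the half-integer case.

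*Keywords:* Bottleneck problem; Multidimensional assignment; Approximation threshold; Exact matching

## 1. Introduction

An instance of MBA has disjoint *levels* $V_1,\dots,V_m$ of $n$ nodes each, a non-negative rational weight on every node, and edge sets $E_i\subseteq V_i\times V_{i+1}$. A *duty* is a path with one node in each level, and its weight is the sum of its node weights. A *solution* partitions the nodes into $n$ duties, and its *cost* is the largest weight of a duty. We write OPT for the minimum cost. A solution amounts to a perfect matching in each $E_i$. Feasibility is therefore easy to test, and our algorithms assume it.

The problem comes from bus driver rostering [2], where levels are days and nodes are shifts. A complete edge set models a rest period, such as a weekend, after which any shift may be driven.

A *pattern* $P$ specifies $m$ and the edge sets that must be complete; the others are arbitrary. We call the resulting problem MBA($P$). The prescribed complete edge sets cut the levels into *blocks*, and we write $P$ as the list of block lengths. For example, $(5,5)$ describes two working weeks. A block $B$ with $|B|\ge3$ levels is *long*, and any other block is *short*. A level is *inner* if it is neither first nor last in its block.

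*Related work*

Hsu [12] and Coffman and Yannakakis [4] gave constant-factor algorithms for the case where all edge sets are complete. This case has a polynomial time approximation scheme (PTAS), by [7] for fixed $m$, and by work on scheduling with bag constraints [5, 10] for arbitrary $m$.

The dependence on the pattern was first studied by Dokka, Kouvela and Spieksma [7]. For $m=3$, they showed that 2 is the best ratio for the pattern $(3)$. For $(2,1)$ they gave a $\frac32$-approximation algorithm, without a matching lower bound. Dokka and Goerigk [6] proved a lower bound of $\lfloor m/3\rfloor+1$ for the pattern $(m)$. They also conjectured that a PTAS exists when every second edge set is complete [6, Remark 2.1].

Exact Matching [16] asks whether a graph with red and blue edges has a perfect matching with a given number of red edges. It can be solved in randomized polynomial time [14]. A preprint of Du [8] announces a deterministic polynomial algorithm for bipartite graphs; we do not rely on it.

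*Our results*

Let $\iota(B)$ be the number of inner levels *outside* the block $B$, and define
$$\rho(P)=\max_B\left(\left\lceil \frac{|B|}2\right\rceil+\min\left\{1,\frac{\iota(B)}2\right\}\right).$$

**Theorem 1.** *Fix $\epsilon>0$.*

*(a) For every fixed pattern $P$ with a long block, it is NP-hard to approximate* MBA($P$) *within $\rho(P)-\epsilon$.*

*(b) There is a randomized algorithm that, given $P$ and an instance $I$ of* MBA($P$)*, finds a solution of cost at most $(1+\epsilon)\rho(P)\,\mathrm{OPT}$ with probability at least $3/4$. It runs in polynomial time if $\rho(P)$ is an integer, and in time $|I|^{O(\log|I|)}$ otherwise.*

Table 1 lists the cases. There, $L_1\ge L_2\ge L_3$ are the three largest block lengths (zero if absent). Throughout, $k=\lceil L_1/2\rceil$.

| Pattern | $\rho(P)$ | Algorithm | Section |
|---|---|---|---|
| $L_1\le2$ | $1$ | randomized, polynomial | 4 |
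| $L_1\ge3$, $L_2\le2$ | $k$ | randomized, polynomial | 5.1 |
| $L_1\ne4$, $L_2=3$, $L_3\le2$ | $k+\frac12$ | randomized, quasi-polynomial | 5.3 |
| all others | $k+1$ | deterministic, polynomial | 3.1 |

**Table 1.** The approximation thresholds.

- Blocks interact although complete edge sets separate them. The thresholds of $(3)$, $(3,3)$ and $(3,3,3)$ are $2$, $\frac52$ and $3$. One five-day week has threshold 3, and any larger number of weeks has threshold 4. The reason is that one block can force heavy paths, while the others conceal the light paths that should accompany them (see Section 3).
- The first row proves the conjecture of Dokka and Goerigk for randomized algorithms, with $m$ part of the input.
- The deterministic form of that conjecture holds if and only if bipartite Exact Matching is in P. The same condition decides whether the ratio $\frac32$ of [7] can be improved deterministically (see Section 4.3).

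We do not know whether the third row can be achieved in polynomial time. Our algorithm does show that no larger ratio is NP-hard, unless NP has randomized quasi-polynomial algorithms.

## 2. Two tools

A *segment* is the restriction of a duty to a block. Once each block has been partitioned into segments, the segments of different blocks can be combined freely.

We divide each block $B$, from left to right, into $\lceil|B|/2\rceil$ *pieces* of two levels, where the last piece may have one level. A piece is a bipartite graph in which each edge has the total weight of its ends. A one-level piece is regarded as $n$ disjoint edges with the weights of its nodes. Thus the weight of a segment is the sum of the weights of its piece edges.

The first tool combines the sorted groups of Shmoys and Tardos [18] with edge colouring; see [3] for a related use of the latter.

**Lemma 2.** *Let $r$ bags contain $n$ items each, with non-negative weights. Sort all items by non-increasing weight, and cut the list into $r$ groups of $n$. In polynomial time we can partition the items into $n$ sets, each with one item from every bag and one from every group. For each $g$, the items that a set takes from groups $g,\dots,r$ weigh at most the largest weight in these groups plus $1/n$ times their total weight.*

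**Proof.** The items are the edges of an $n$-regular bipartite multigraph between bags and groups. By König's theorem it splits into $n$ perfect matchings. For the last claim, each item after group $g$ weighs at most the average of the preceding group. □

For edge vectors $c(e)$, write $c(M)=\sum_{e\in M}c(e)$. The second tool is a standard consequence of [14].

**Lemma 3.** *Let a bipartite multigraph have $p$ edges, with vectors $c(e)\in\{0,\dots,C\}^d$. In randomized time $(p+C+1)^{O(d)}$ we can list all vectors $c(M)$ of perfect matchings $M$, with one matching for each. The only possible error is an omission, which has exponentially small probability. If bipartite Exact Matching is in P, the algorithm can be made deterministic.*

**Proof.** Read each vector as an integer in base $pC+1$, and add 1. Replace an edge of value $g$ by a path of $2g+1$ edges, and colour $g$ of its odd-numbered edges red. The number of red edges in a perfect matching now determines $c(M)$. Solve Exact Matching for every target, repeating to reduce the error, and find the matchings by deleting edges one at a time. □

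## 3. The approximability of MBA($P$)

We first give a simple algorithm with ratio $k+1$. The rest of this section proves Theorem 1(a).

### 3.1. The pair-and-balance heuristic (PB)

In each piece, PB computes a perfect matching whose heaviest edge is as light as possible. It joins consecutive pieces of a block by arbitrary perfect matchings. It then combines the resulting segments by Lemma 2, with one bag for each block.

**Theorem 4.** *PB is a polynomial-time $(k+1)$-approximation algorithm.*

**Proof.** Each chosen piece edge weighs at most OPT, so each segment weighs at most $k\,\mathrm{OPT}$. The total weight is at most $n\,\mathrm{OPT}$. Apply Lemma 2 with $g=1$. □

### 3.2. Label Cover and selectors

A Label Cover instance is a bipartite graph $(X,Y,F)$ without isolated nodes, together with an alphabet $\Sigma$ and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=x_fy_f$. The nodes are called *variables*. A labelling $\ell:X\cup Y\to\Sigma$ *satisfies* $f$ if $\pi_f(\ell(x_f))=\ell(y_f)$.

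All our reductions start from a 3SAT formula $\varphi$. We speak of the YES case if $\varphi$ is satisfiable, and of the NO case otherwise.

**Fact 5** ([1, 17]; see [9] for regularity). *For every $\eta>0$ there are an alphabet $\Sigma$, an integer $D$, and a polynomial-time reduction from 3SAT to Label Cover over $\Sigma$ in which all nodes of $Y$ have degree $D$. In the YES case some labelling satisfies all edges. In the NO case every labelling satisfies at most $\eta|F|$ edges.*

We call $\eta$ the *soundness*.

A *selector* stores a labelling in one edge set. We are given variables with finite alphabets, a step size $g$ with $1/g$ an integer, and some nodes of one level, called *positions*. Each position has a literal "$x=a$", a *true weight* and a *false weight*. Both weights are multiples of $g$ in $[0,1]$.

For each variable $x$ and each label $a$, build a path
$$o_0\,p_1\,o_1\,p_2\cdots p_r\,o_r .$$
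The nodes $p_i$ lie in the level of the positions, and the nodes $o_i$ lie in an adjacent level. The $p_i$ consist of all positions with literal $x=a$ and of new *auxiliary* nodes. Both $p_1$ and $p_r$ are auxiliary, and no two positions are consecutive.

If $p_i$ is a position, then $o_i$ gets its true weight and is called its *true partner*, while $o_{i-1}$ gets its false weight. The nodes $o_0$ and $o_r$ weigh 0. We use enough auxiliary nodes that the two neighbours of each differ in weight by at most $g$.

Finally, if $x$ has $q$ labels, add one auxiliary node adjacent to the nodes $o_0$ of its $q$ paths. Add $q-1$ further auxiliary nodes, each adjacent to all their nodes $o_r$. Positions and auxiliary nodes weigh 0. For fixed $g$ and fixed alphabets, the selector has size linear in the number of positions and variables.

**Lemma 6.** *Every perfect matching of a selector defines a labelling under which exactly the positions with true literals are matched to their true partners. Every labelling arises in this way.*

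**Proof.** For each variable, exactly one path has $o_0$ matched to the first added node. This path gives the label, and on it each $p_i$ must be matched to $o_i$. On the other paths each $p_i$ must be matched to $o_{i-1}$, which leaves their nodes $o_r$ for the other added nodes. Any choice of path is possible. □

In the one-block constructions below, each edge set is a disjoint union of bipartite graphs with equal sides that together cover both levels. Hence all levels have the same size. A *private* path or neighbour consists of new nodes with no further edges.

### 3.3. Forcing heavy segments

The next construction uses a product of synchronized copies, an idea that also underlies the reduction in [6]. We need it to make a constant fraction of the duties heavy.

**Lemma 7.** *For each $L\ge3$ there are $\alpha>0$ and a polynomial-time reduction to* MBA$(L)$ *with the following properties. In the YES case, $\mathrm{OPT}\le1$. In the NO case, at least an $\alpha$-fraction of the duties of every solution have weight at least $\lceil L/2\rceil$.*

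**Proof.** We may assume $L=2h+1$, since a level of weight zero can be appended. Take Label Cover with soundness $\frac12$. A *conflict* is a triple $(f,a,b)$ with $\pi_f(a)\ne b$. For every $h$-tuple $\omega$ of conflicts, put a node $(\omega,i)$ in each level $i$. It weighs 1 for odd $i$ and 0 for even $i$.

For $t=1,\dots,h$, make the nodes $(\omega,2t)$ the positions of two selectors with $g=1$. Let $(f,a,b)$ be the $t$-th conflict of $\omega$. In the left selector, the literal is $x_f=a$ and the true partner is $(\omega,2t-1)$. In the right selector, the literal is $y_f=b$ and the true partner is $(\omega,2t+1)$. Every other selector node weighs 0. It is continued away from its selector, to the end of the block, by a private path of weight 0. The instance has size $O(|F|^h)$.

A duty that leaves the nodes of some $\omega$ continues on a private path. So a duty of weight at least 2 contains $(\omega,2t-1)$, $(\omega,2t)$ and $(\omega,2t+1)$ for some $\omega$ and $t$. Then both literals of a conflict are true. In the YES case we avoid this by storing a satisfying labelling in all selectors.

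In the NO case, for each $t$ the two selectors make both literals true for at least $|F|/2$ conflicts. Hence, for at least $(|F|/2)^h$ tuples $\omega$, the nodes of $\omega$ form a duty. Its weight is $h+1$. □

### 3.4. Concealing light duties in blocks of three levels

**Definition 8.** A pattern $Q$ *conceals* $\beta$ if, for every fixed $\eta>0$, there is a polynomial-time reduction of the following kind. Given $\varphi$ and a positive integer $u$ in unary, it returns a positive multiple $j$ of $u$ and an instance of MBA($Q$) with $n\ge j$ such that:

- in the YES case, some solution has cost at most 1 and at least $j$ duties of weight 0;
- in the NO case, every solution has at most $\eta j$ duties of weight less than $\beta-\eta$.

For a single block, divisibility by $u$ is obtained by taking $u$ disjoint copies.

Take Label Cover with soundness $\eta$, and build three levels as follows. The middle level has a position $(f,a)$ for each $f\in F$ and $a\in\Sigma$. Its literal is $x_f=a$ in a left selector, and $y_f=\pi_f(a)$ in a right selector. Both selectors have $g=1$, true weights 0 and false weights 1. Each auxiliary node gets a private neighbour of weight 1 on its free side. By Lemma 6, the number of duties of weight 0 equals the number of satisfied edges.

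Now replace the weights 0 and 1 in the outer levels by $l$ and $h$, where $l\le h$. Take $j/|F|$ disjoint copies, for any multiple $j$ of $|F|$. We call the result a *module* with parameters $(l,h,\eta,j)$. It has the following properties.

- It has between $j$ and $C(\eta)j$ duties, for a constant $C(\eta)$, and each weighs at most $2h$.
- In the YES case, some solution has $j$ *special* duties of weight $2l$.
- In the NO case, every solution has at most $\eta j$ duties of weight less than $l+h$.

**Lemma 9.** *The pattern $(3)$ conceals $\frac12$, and the pattern $(3,3)$ conceals $1$.*

**Proof.** For the first claim, take a module with $l=0$ and $h=\frac12$.

For the second, fix an integer $\tau\ge1/\eta$ and let $g=1/(4\tau)$. For $t=0,\dots,\tau$, take a module with parameters $(l_t,h_t,\eta_t,j_t)$, where
$$l_t=\max\{t-1,0\}\,g,\qquad h_t=\tfrac12-tg,\qquad \eta_t=\frac{\eta}{(\tau+1)\,C(\eta_0)\cdots C(\eta_{t-1})}.$$
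Let $F_t$ be its Label Cover edge set and $n_t$ its number of duties. Choose
$$j_0=j=u\prod_t|F_t|,\qquad j_1=n_0,\qquad j_{t+1}=n_t-j_t\quad(t\ge1).$$
By induction, $j_t$ is divisible by $|F_t|\cdots|F_\tau|$, so these modules exist. Also $j_t\le C(\eta_0)\cdots C(\eta_{t-1})\,j$.

Put the even modules in the first block and the odd ones in the second. Add $n_\tau-j_\tau$ isolated paths of weight $\frac12$ to the block that does not contain module $\tau$. The recurrence for $j_t$ gives the two blocks equal sizes.

In the YES case, pair all segments of module 0 with the special segments of module 1. For $1\le t<\tau$, pair the non-special segments of module $t$ with the special segments of module $t+1$. Pair the non-special segments of module $\tau$ with the isolated paths. The cost is at most 1, since $2h_t+2l_{t+1}=1$ and $2h_\tau=\frac12$. As $l_0=l_1=0$, there are $j$ duties of weight 0.

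In the NO case, all but at most $\sum_t\eta_tj_t\le\eta j$ segments weigh at least $\frac12-g$. So all but at most $\eta j$ duties weigh at least $1-2g\ge1-\eta$. □

### 3.5. Concealing light duties in a block of four levels

In four levels we use a similar sequence of weights. However, only the two outer edge sets can now hold selectors, and the middle one must enforce the Label Cover constraints. The next lemma lets one edge set enforce linear equations on average. Its graph is a truncated lattice cover whose coordinates serve as potentials, a device used by Kun [13] for measurable matchings. In addition, we need every matching that obeys the equations to survive the truncation.

Let $G$ be a bipartite graph with sides of equal size, let $c:E(G)\to\mathbb Z^d$, and let $Z=\{1,\dots,N\}^d$. A *lift* of $G$ is a bipartite graph on $V(G)\times Z$, with sides inherited from $G$. For each edge $e=vv'$ with $v$ on the left, it has the *regular* edges joining $(v,z)$ to $(v',z+c(e))$, whenever $z$ and $z+c(e)$ lie in $Z$. These edges inherit the vector $c(e)$. All its other edges are called *spare*.

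**Lemma 10.** *For every $G$, $c$ and $\gamma>0$, and all sufficiently large $N$, there is a lift with at most $\gamma|Z|$ spare edges such that:*

*(i) if $M$ is a perfect matching of $G$ with $c(M)=0$, then the regular copies of its edges extend, by spare edges, to a perfect matching of the lift;*

*(ii) in every perfect matching of the lift, the sum of $c$ over the regular edges has $\ell_1$-norm at most $\gamma|Z|$.*

**Proof.** Implied constants depend only on $G$ and $c$. Fix $M$ as in (i). The regular copies of its edges form a matching that misses $O(N^{d-1})$ nodes, equally many on each side. Match the missed nodes by spare edges of minimum total length, where length is the $\ell_1$-distance between $Z$-coordinates. We claim that this total is $O(N^{d-1})$.

By Kantorovich–Rubinstein duality, there is a 1-Lipschitz function $\phi$ on $\mathbb Z^d$ such that the total equals the sum of $\phi$ over the missed left nodes minus its sum over the missed right nodes. The sums of $\phi$ over the two entire sides are equal. Hence the total is
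$$\sum_{e\in M}\ \sum_{z:\ z,\,z+c(e)\in Z}\big(\phi(z+c(e))-\phi(z)\big)=\sum_{e\in M}\Phi(c(e))+O(N^{d-1}),$$
where $\Phi(a)=\sum_{z\in Z}(\phi(z+a)-\phi(z))$. For bounded vectors $a$ and $b$, the function $\psi(z)=\phi(z+a)-\phi(z)$ is bounded, so
$$\Phi(a+b)-\Phi(a)-\Phi(b)=\sum_{z\in Z+b}\psi(z)-\sum_{z\in Z}\psi(z)=O(N^{d-1}).$$
Therefore $\sum_{e\in M}\Phi(c(e))=\Phi(c(M))+O(N^{d-1})$. The claim follows from $\Phi(0)=0$.

Add these spare edges for every $M$ as in (i). For large $N$, their number and their total length are both at most $\gamma|Z|$. In any perfect matching of the lift, the differences between the right and left $Z$-coordinates of the edges sum to zero. For a regular edge this difference is its vector $c$, which gives (ii). □

**Lemma 11.** *The pattern $(4)$ conceals $1$.*

**Proof.** Fix an integer $\tau\ge1/\eta$. Put $g=1/(2\tau)$ and $\gamma=\eta/(2\tau+4)$, and let
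$$l_t=(t-1)g,\qquad h_t=1-tg\qquad(1\le t\le\tau).$$
For $t=1,\dots,\tau$ in turn, obtain from $\varphi$ a Label Cover instance $(X_t,Y_t,F_t)$ on new variables. It has alphabet $\Sigma_t$, degree $D_t$ and soundness $\eta/(2\tau q_{t-1})$, where $q_t=|\Sigma_1|\cdots|\Sigma_t|$ and $q_0=1$. Let $D=D_1\cdots D_\tau$.

*The middle edge set.* Fix $y\in Y_1\times\dots\times Y_\tau$. There are $D$ tuples $f=(f_1,\dots,f_\tau)$ with $f_t$ incident to $y_t$. For each of them take a rooted tree $T_f$. Its nodes at depth $t\le\tau$ are the sequences in $\Sigma_1\times\dots\times\Sigma_t$, and children extend their parent by one label.

Any labels $a_1,\dots,a_\tau$ define a matching of $T_f$ from the root down. Each node at depth $t-1$ that is not matched to its parent is matched to its child ending in $a_t$. The number of matching edges at each depth does not depend on the labels, and neither does the number of unmatched leaves. Add as many nodes at depth $\tau+1$ as there are unmatched leaves, each adjacent to all leaves of $T_f$. All these matchings then extend to perfect matchings. Let $G_y$ be the disjoint union of the $D$ resulting graphs.

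An edge of $T_f$ whose lower end has depth $t\le\tau$ and ends in $a$ has *type* $(f,t,\pi_{f_t}(a))$. Fix one tuple $f^0$. Define $c$ with one coordinate for each $(f,t,b)$, which counts the edges of type $(f,t,b)$ minus those of type $(f^0,t,b)$.

Apply Lemma 10 to $G_y$, $c$ and $\gamma$. For fixed $\eta$ there are only finitely many possibilities for $(G_y,c)$, so one constant $N$ serves for all $y$. Place all the lifts between levels 2 and 3, with even depths in level 2. Their nodes weigh 0. The number of copies of roots is
$$j=D\,|Z|\prod_t|Y_t|.$$

*The outer edge sets.* Copies of roots and ends of spare edges get a private outer neighbour of weight 0. The remaining nodes of depth $\tau+1$ get one of weight $\frac12$. Every other node of a lift is a copy of a node of some $T_f$, of depth $t$ and ending in some $a$. It becomes a position with literal $x_{f_t}=a$, true weight $l_t$ and false weight $h_t$.

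Build one selector in $E_1$ for even $t$ and one in $E_3$ for odd $t$, both with step size $g$. Continue each auxiliary node through the other two levels by a private path. The weight of this path is 1 minus the largest weight of a selector neighbour of the node. A duty through an auxiliary node thus has weight in $[1-g,1]$.

*The YES case.* Store satisfying labellings $\ell$ in the selectors, and use the labels $a_t=\ell(x_{f_t})$ in $T_f$. All matching edges of $T_f$ entering depth $t\le\tau$ have type $(f,t,\ell(y_t))$. So the resulting perfect matching $M$ of $G_y$ has $c(M)=0$, and we lift it by Lemma 10(i).

A duty through a spare edge weighs 0. A duty through a regular edge entering depth $t$ weighs at most $l_1=0$ if $t=1$, at most $h_{t-1}+l_t=1$ if $2\le t\le\tau$, and at most $h_\tau+\frac12=1$ if $t=\tau+1$. So the cost is at most 1, and the $j$ duties through roots weigh 0.

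*The NO case.* Fix a solution, and let $\ell$ be the labelling of the sets $X_t$ stored in its selectors. Call a regular matching edge over $T_f$ *lucky* if its lower end has depth $t\le\tau$ and ends in $\ell(x_{f_t})$. Consider a duty through a lift that contains no lucky edge and no end of a spare edge. According to the depth, it weighs at least $h_1$, $l_{t-1}+h_t$ or $l_\tau+\frac12$. Each of these is at least $1-2g\ge1-\eta$.

At most $2\gamma j$ duties contain an end of a spare edge. It remains to count the lucky edges. Fix $y$ and $t$, and let $e(b)$ be the number of regular matching edges of type $(f^0,t,b)$. These edges have distinct upper ends, so $\sum_be(b)\le q_{t-1}|Z|$.

Lucky edges over $T_f$ entering depth $t$ have type $(f,t,b_f)$, where $b_f=\pi_{f_t}(\ell(x_{f_t}))$. Let $\operatorname{val}(y_t)$ be the largest fraction of the edges at $y_t$ that one label of $y_t$ satisfies, given $\ell$. Each $b$ equals $b_f$ for at most $D\operatorname{val}(y_t)$ tuples $f$. By Lemma 10(ii), the number of lucky edges for this $y$ and $t$ is at most
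$$\sum_f\big(e(b_f)+\gamma|Z|\big)\le D|Z|\big(q_{t-1}\operatorname{val}(y_t)+\gamma\big).$$
By regularity and soundness, the average of $\operatorname{val}(y_t)$ is at most $\eta/(2\tau q_{t-1})$. Summing over $y$ and $t$, at most $(\eta/2+\tau\gamma+2\gamma)j=\eta j$ duties weigh less than $1-\eta$. □

### 3.6. An inapproximability result

**Theorem 12.** *Let $P$ be a fixed pattern with a long block, and let $\epsilon>0$. It is NP-hard to approximate* MBA($P$) *within $\rho(P)-\epsilon$.*

**Proof.** In the definition of $\rho(P)$, a short block gives at most 2 and a long block at least 2. So a long block $B$ attains the maximum. Let $\beta=\min\{1,\iota(B)/2\}$. Take $\alpha$ and the instance of Lemma 7 for $L=|B|$, and let $u$ be its number of duties. Below, unspecified nodes weigh 0 and unspecified edge sets are complete.

If $\beta=0$, placing this instance in $B$ proves the claim.

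If $\beta=\frac12$, some other block has three levels. If $\beta=1$, some other block has at least four levels, or two other blocks have at least three. So Lemma 9 or Lemma 11 gives a reduction that conceals $\beta$ on levels outside $B$. Apply it to $\varphi$ and $u$ with $\eta<\min\{\alpha,\epsilon\}$. In $B$, place $j/u$ copies of the instance of Lemma 7 and $n-j$ isolated paths of weight 0.

In the YES case, combine the $j$ segments of these copies with $j$ duties of weight 0 of the concealing instance. This gives cost at most 1.

In the NO case, every solution has at least $\alpha j>\eta j$ segments in $B$ of weight at least $\lceil|B|/2\rceil$. One of them is combined with weight at least $\beta-\eta$. So the instance is infeasible, or its optimum exceeds $\rho(P)-\epsilon$. □

## 4. A polynomial time approximation scheme for MBA without long blocks

From now on, $1/\epsilon$ is a fixed integer. To *guess* a quantity means to try all its values and keep the best solution found.

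If $W>0$ is the largest node weight, then $W\le\mathrm{OPT}\le mW$. We can therefore guess $T$ with $\mathrm{OPT}\le T\le(1+\epsilon)\mathrm{OPT}$. Scale the weights so that $T=1$, and delete all piece edges of weight more than 1. For the analysis, fix a *reference solution* of cost at most 1. We use these conventions in Section 5 as well.

### 4.1. The description of the scheme

Here every block is a single piece. An edge of weight $w\ge\epsilon$ is *large* and has *type* $\lfloor w/\epsilon^2\rfloor$. Any other edge is *small*, and its *rounded weight* is its weight rounded down to a multiple of $\epsilon/m$.

A *configuration* $\kappa$ gives a number $\kappa_t$ of large edges of each type $t$, such that $\lambda(\kappa)=\sum_t\kappa_t\,t\epsilon^2\le1$. The number of configurations depends only on $\epsilon$. Guess the number $n_\kappa$ of reference duties with configuration $\kappa$.

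We seek a perfect matching in each block, with every edge labelled by a configuration, such that for each $\kappa$:

1. every block has exactly $n_\kappa$ edges labelled $\kappa$;
2. for each $t$, exactly $\kappa_tn_\kappa$ large edges of type $t$ are labelled $\kappa$ in total;
3. the small edges labelled $\kappa$ have total rounded weight at most $n_\kappa(1-\lambda(\kappa))$.

To find them, replace each edge by one parallel copy for each label. Give each copy a vector that records its contributions to the quantities in 1–3, with rounded weights in units of $\epsilon/m$. Apply Lemma 3 to each block, and keep the vectors that satisfy 1. Then compute, block by block, all sums of one kept vector per block. Choose a sum that satisfies 2 and 3.

Finally, for each $\kappa$ with $n_\kappa>0$, apply Lemma 2 to the edges labelled $\kappa$, with the blocks as bags. This yields $n_\kappa$ duties.

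### 4.2. The analysis of the scheme

**Theorem 13.** *MBA without long blocks has a randomized PTAS, also when $m$ and the pattern are part of the input.*

**Proof.** The vectors have constant dimension and polynomially bounded entries, and so do their sums. The running time is therefore polynomial. The reference solution shows that conditions 1–3 can be met.

Consider the application of Lemma 2 for $\kappa$. By condition 2, each group consists either of small edges or of large edges of one type. So each duty gets exactly $\kappa_t$ large edges of type $t$. There are at most $1/\epsilon$ large edges in the duty, and they weigh at most $\lambda(\kappa)+\epsilon$.

The small edges labelled $\kappa$ have true total weight at most $n_\kappa(1-\lambda(\kappa)+\epsilon)$. By Lemma 2, those in one duty weigh at most $1-\lambda(\kappa)+2\epsilon$. The cost is thus at most $1+3\epsilon$. □

### 4.3. The role of randomness

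**Theorem 14.** *The following statements are equivalent.*

*(i) Bipartite Exact Matching is in P.*

*(ii) MBA without long blocks has a deterministic PTAS.*

*(iii)* MBA$(2,1)$ *has a deterministic polynomial-time algorithm with ratio less than $\frac32$.*

**Proof.** The scheme uses randomness only in Lemma 3, so (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Take a bipartite graph with $p$ nodes on each side, $r$ red edges, and target $t$. We may assume that it has a perfect matching and that $0\le t\le\min\{p,r\}$. Give its nodes weight 0, and subdivide each red edge by two nodes of weight 1. This gives the first two levels. A perfect matching with $h$ red edges becomes one with $r-h$ edges of weight 2, $2h$ edges of weight 1, and $p-h$ edges of weight 0.

The third level has $r-t$ nodes of weight 0, $2t$ nodes of weight 1, and $p-t$ nodes of weight 2. If $h=t$, cost 2 is possible. Conversely, cost at most 2 requires $r-h\le r-t$ and $p-t\le p-h$, so $h=t$. Costs are integers, so a ratio below $\frac32$ decides the instance. □

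## 5. Approximation algorithms for MBA with one or two long blocks

Let $K=1/\epsilon$ and $\theta_s=s/(2K)$. A piece edge of weight $w>\frac12$ is *heavy*, in analogy with the heavy nodes of [7]. It has *class* $s\in\{1,\dots,K\}$ if $\theta_{s-1}\le1-w<\theta_s$. The *profile* of a solution of a block lists its number of heavy edges in each class. A profile is *correct* if it equals that of the reference solution in this block. We use the following observation.

(∗) Distinct heavy edges of the reference solution lie in distinct duties. The rest of the duty through an edge of class $s$ weighs less than $\theta_s$.

Apply Lemma 3 to the disjoint union of the pieces of a block, and join the pieces by arbitrary perfect matchings. In polynomial time this lists one solution of the block for each attainable profile.

Both algorithms below list candidate solutions for the long blocks. For each choice of candidates, they replace every long block by a single level that carries the weights of its segments, and apply Theorem 13. It therefore suffices to show that some choice has a cheap completion. The losses, which are factors $1+O(\epsilon)$, are absorbed by rescaling $\epsilon$.

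The *remainder* of a reference duty is its part in the short blocks, which may be empty. Suppose that the chosen solutions have correct profiles. Match their heavy edges bijectively to those of the reference solution, preserving block and class. By (∗), this gives each chosen heavy edge *its own remainder*, of weight less than $\theta_s$ if the edge has class $s$.

### 5.1. One long block

**Theorem 15.** *For every fixed $\epsilon>0$, MBA with exactly one long block has a randomized polynomial-time $(1+\epsilon)k$-approximation algorithm.*

**Proof.** Take a solution of the long block with the correct profile. If a segment has a heavy edge, choose one, say of class $s$, and attach its remainder. The resulting duty weighs at most $k-\theta_{s-1}+\theta_s\le k+\epsilon$. Any other segment weighs at most $k/2\le k-1$, and can take any unused remainder. □

### 5.2. Finding light segments in three levels

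The next lemma is the algorithmic counterpart of the first claim of Lemma 9. It finds light segments at all weight scales simultaneously. The proof uses multiplicative updates in the manner of Hardt and Rothblum [11], and the matrix inequality behind Nesterov's $\pi/2$ theorem [15].

**Lemma 16.** *Let $B$ be a block of three levels, and let $j_s$ be the number of reference segments in $B$ of weight at most $\theta_s$. In randomized time $|I|^{O(\log|I|)}$ we can list solutions of $B$ such that, with probability at least $0.99$, one of them has the correct profile and, for every $s=1,\dots,K$, at least $j_s/2$ segments of weight at most $\frac12+\theta_s$.*

**Proof.** Let $U$ be the middle level. For a perfect matching $M$ of the first two levels, let $a_M(v)$ be the weight of its edge at $v\in U$, and put
$$A(M)=\{v\in U:a_M(v)\le\tfrac12\}.$$
Let $M^*$ be the reference matching of these levels, and let $A^*=A(M^*)$. Let $J_s^*$ be the set of middle nodes of the $j_s$ segments in the statement. Note that $J_s^*\subseteq A^*$. Guess the numbers $j_s$ and the profile of $M^*$, and ignore all $s$ with $j_s=0$.

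A *marked matching* is a perfect matching $M$ with this profile, together with sets $J_s\subseteq\{v:a_M(v)\le\theta_s\}$ of size $j_s$. For example, $M^*$ with the sets $J_s^*$ is a marked matching. Let $\mu_s$ and $\mu_s^*$ be the uniform distributions on $J_s$ and $J_s^*$. Call a marked matching *good* if
$$\mu_s(A^*)-\mu_s^*(A(M))\le\tfrac12\qquad\text{for all }s.$$

*A good marked matching suffices.* Combine $M$ with the reference matching of the last two levels. At a node of $J_s\setminus A^*$, the edge of $M$ weighs at most $\theta_s$ and the third node weighs less than $\frac12$. At a node of $J_s^*\cap A(M)$, the edge weighs at most $\frac12$ and the third node at most $\theta_s$. These two sets are disjoint, and by goodness they have at least $j_s/2$ nodes together.

Given $M$, consider the vector that counts, for each $s$, the segments of weight at most $\frac12+\theta_s$. Lemma 3 lists a matching of the last two levels for each attainable vector. One of these gives the required solution. Its profile is correct, because the third level contributes the same heavy edges to every solution.

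*Phases.* We keep an estimate $\sigma_s$ of each unknown $\mu_s^*$, initially uniform on $U$. Let $\gamma=1/(11K)$. A set $Q\subseteq U$ is a *witness* for $s$ if $\mu_s^*(Q)\ge\sigma_s(Q)+\gamma$. A *phase*, described below, records polynomially many marked matchings and sets. Either a recorded matching is good, or a recorded set is a witness.

After each phase we guess a recorded set $Q$ and an index $s$. We multiply $\sigma_s$ by $1+\gamma$ on $Q$ and normalize. If $Q$ is a witness for $s$, the relative entropy $\sum_v\mu_s^*(v)\ln(\mu_s^*(v)/\sigma_s(v))$ decreases by
$$\mu_s^*(Q)\ln(1+\gamma)-\ln(1+\gamma\sigma_s(Q))\ \ge\ \gamma\big(\mu_s^*(Q)-\sigma_s(Q)\big)-\gamma^2/2\ \ge\ \gamma^2/2 .$$
It is non-negative, and initially at most $\ln n$. So, on some sequence of guesses, one of the first $1+2K\gamma^{-2}\ln n$ phases records a good matching. We stop after that many phases. Throughout, each $\sigma_s$ is proportional to a vector of polynomially bounded integers.

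*One phase.* Guess the numbers $\sigma_s(A^*)$, for which there are polynomially many possibilities. Let $\mathcal C$ be the convex set of positive semidefinite $U\times U$ matrices with unit diagonal. Start with the identity matrix $C$. Perform $256K^2n^2$ rounds of the following steps, with $d=O(\log n)$ chosen below.

1. Draw $d$ independent centred Gaussian vectors with covariance $C$. Let $\xi_1,\dots,\xi_d\in\{\pm1\}^U$ be their sign vectors, and let $Q_i=\{v:\xi_i(v)=1\}$. Record these sets and their complements.
2. Find a marked matching such that $\sigma_s(A(M))=\sigma_s(A^*)$ and $|\mu_s(Q_i)-\sigma_s(Q_i)|\le\gamma$ for all $s$ and $i$. If there is none, end the phase. Otherwise record it, and record the set $U\setminus A(M)$.
3. Put $\Delta_s=\mu_s-\sigma_s$ and $H=\sum_s\Delta_s\Delta_s^{\mathsf T}$. Replace $C$ by the Frobenius projection of $C+H/(32K^2)$ onto $\mathcal C$.

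For step 2, give each edge one parallel copy for each allowed set of marks. The profile, the sizes $|J_s|$ and $|J_s\cap Q_i|$, and the scaled values $\sigma_s(A(M))$ are then sums of polynomially bounded integers over the matching. There are $O(\log n)$ such sums, so Lemma 3 performs this step in time $n^{O(\log n)}$.

Suppose that no recorded matching is good and no recorded set is a witness. Then the reference marked matching meets the conditions of step 2 in each round, so the phase does not end early. We derive a contradiction by showing that $C$ moves too far towards $C^*=\xi^*\xi^{*\mathsf T}\in\mathcal C$. Here $\xi^*$ is $1$ on $A^*$ and $-1$ elsewhere.

We have $\mathbb E[\xi_i\xi_i^{\mathsf T}]=\frac2\pi\arcsin C$, with the arcsine taken entrywise. The matrix $\arcsin C-C$ is positive semidefinite, by the Schur product theorem and the non-negative Taylor coefficients of the arcsine. By Hoeffding's inequality, we can choose $d=O(\log n)$ so that all entries of $\frac1d\sum_i\xi_i\xi_i^{\mathsf T}$ are within $\gamma^2$ of their expectations, except with any prescribed inverse polynomial probability. We may assume this in all $O(n^2\log n)$ rounds along the sequence of guesses that we follow.

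Since $\Delta_s$ sums to zero, $|\langle\Delta_s,\xi_i\rangle|=2|\Delta_s(Q_i)|\le2\gamma$. Also $\|\Delta_s\|_1\le2$. Hence
$$\langle C,H\rangle=\sum_s\Delta_s^{\mathsf T}C\Delta_s\le K\cdot\frac\pi2\,(4\gamma^2+4\gamma^2)\le\frac18 .$$

On the other hand, the matching is not good, and $U\setminus A(M)$ is not a witness. So for some $s$,
$$\mu_s(A^*)>\tfrac12+\mu_s^*(A(M))>\tfrac12+\sigma_s(A(M))-\gamma\ge\tfrac14+\sigma_s(A^*).$$
Thus $\langle C^*,H\rangle\ge(2\Delta_s(A^*))^2\ge\frac14$.

Finally, $\|H\|_F\le\sum_s\|\Delta_s\|_2^2\le2K$, and projection does not increase the distance to $C^*$. Each round therefore decreases $\|C-C^*\|_F^2$ by at least
$$\frac{2}{32K^2}\cdot\frac18-\frac{4K^2}{(32K^2)^2}=\frac1{256K^2}.$$
This quantity is initially less than $n^2$, which gives the contradiction.

Exact real arithmetic is not needed. The ellipsoid method finds a point of $\mathcal C$ within any inverse polynomial distance of the projection, and doubling the number of rounds absorbs this error. For the sampling, it suffices to preserve the entries of $\mathbb E[\xi_i\xi_i^{\mathsf T}]$ to within $\gamma^2/2$.

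There are $O(\log n)$ phases with polynomially many guesses each, which gives the stated running time. □

### 5.3. Two long blocks

**Theorem 17.** *Fix $\epsilon>0$. Suppose that there are exactly two long blocks $B$ and $B'$, where $|B'|=3$ and $|B|\ne4$. Then there is a randomized $(1+\epsilon)(k+\frac12)$-approximation algorithm with running time $|I|^{O(\log|I|)}$.*

**Proof.** List candidates for $B'$ by Lemma 16. Do the same for $B$ if $|B|=3$, and otherwise list one solution of $B$ for each profile. Consider candidates with correct profiles that, in each block of three levels, also have the light segments promised by Lemma 16.

Call a segment a *giant* if it weighs more than $k-\frac12$. If $|B|\ge5$, then $B'$ has no giants, since its segments weigh at most 2. So whenever one long block has a giant, the other has three levels.

A giant has $k\ge2$ piece edges, all of them heavy. Choose two, of classes $s\le s'$. Attach the remainder of the first, which weighs less than $\theta_s$.

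We also attach a segment of the other long block of weight at most $\frac12+\theta_{s'}$. To see that this is possible, suppose that a block has $p$ giants with $s'\le r$. It then has at least $2p$ heavy edges of class at most $r$, and the reference solution has equally many there. By (∗), at least $2p$ reference segments of the other long block weigh at most $\theta_r$. Our solution of that block thus has at least $p$ segments of weight at most $\frac12+\theta_r$. Serving the giants in order of increasing $s'$ therefore gives them distinct segments. These segments weigh at most 1, so none of them is a giant.

Each duty formed in this way weighs at least 1, and at most
$$(k-\theta_{s-1}-\theta_{s'-1})+\theta_s+\tfrac12+\theta_{s'}=k+\tfrac12+\epsilon .$$

The unused segments of $B$, those of $B'$, and the unused remainders form three bags of a common size $n'$. The whole instance weighs at most $n$, so these bags weigh at most $n'$ in total. Each of their items weighs at most $k-\frac12$. By Lemma 2 they can be combined at cost at most $k+\frac12$. □

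**Proof of Theorem 1.** Part (a) is Theorem 12. For part (b), the definition of $\rho(P)$ gives the four cases of Table 1. The exception $L_1=4$ in the third row arises because the block $B'$ of three levels then has $\lceil|B'|/2\rceil=k$ and $\iota(B')=2$. The four rows are covered by Theorems 13, 15, 17 and 4, respectively. □
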